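\documentclass[journal,letterpaper,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\nA}{\mathtt{A}}
\newcommand{\nC}{\mathtt{C}}
\newcommand{\nG}{\mathtt{G}}
\newcommand{\nT}{\mathtt{T}}
\newcommand{\Span}{\operatorname{Span}}

\begin{document}

\title{Full identifiability of tree topologies in phylogenetic mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Allman, Petrovi\'c, Rhodes and Sullivant proved that the topologies in a 2-tree JC or K2P mixture are identifiable for generic parameters. We show that genericity is not needed: two mixtures on at most two topologies each, with positive finite branch lengths, have the same distribution only if they use the same topologies. Each topology may carry any number of classes, and the result extends to the F81, HKY and TN93 models. For three topologies it is false. However, any $r$ topologies that are pairwise more than $C\log r$ tree bisection and reconnection moves apart are determined at every parameter value, even against competing mixtures with arbitrarily many topologies. The order $\log r$ is optimal. It follows that almost all sets of up to exponentially many trees are identifiable in this strong sense. For the K2P model we characterize the identifiable sets exactly.
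\end{abstract}

\section{Introduction}
\label{sec:intro}

Trees can be inferred from a mixture model only if the distribution of site patterns determines them. For mixtures on several topologies, this is usually proved in a \emph{generic} form, which excludes a set of numerical parameters of measure zero without describing it. Natural constraints, such as a molecular clock or branch lengths shared between classes, confine the parameters to a set of measure zero. A generic theorem is then silent.

Allman, Petrovi\'c, Rhodes and Sullivant \cite{APRS} proved generic identifiability of the trees in 2-class mixtures under the Jukes-Cantor (JC) and Kimura 2-parameter (K2P) models. This was extended to three JC classes by Long and Sullivant \cite{LS}, and to two classes of the Cavender-Farris-Neyman (CFN) and Kimura 3-parameter (K3P) models by Hollering and Sullivant \cite{HS}. Many more classes can be handled when the trees share a deep substructure \cite{RS,KS}; see also \cite{ARS}. These identifiability theorems are generic, and they bound the number of classes.

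Neither restriction is needed when all classes have the same topology. \v{S}tefankovi\v{c} and Vigoda \cite{SV} showed that Lake's linear invariants \cite{Lake} identify the tree of any such JC or K2P mixture, and Casanellas and Steel \cite{CS} studied the analogous invariants for equal input models. For networks, whose displayed trees share their branch lengths, results valid at all parameters appear in \cite{Eng,BHIM}. We take the term \emph{fully identifiable} from \cite{BHIM}.

\medskip

Our aim is to remove genericity from the tree identifiability result of \cite{APRS}, and to find out how far it then extends. We show that for positive finite branch lengths the exceptional set is empty. This remains true with any number of classes on each of the two topologies, and for the Tamura-Nei (TN93) model and its submodels F81 and HKY, which are not group-based.

For three or more topologies there are exceptions, but they occur only when two of the trees are close. If $r$ trees are pairwise more than $C\log r$ tree bisection and reconnection (TBR) moves apart, then no mixture on them is a mixture on any other set of trees. Here $C$ is an absolute constant, and $r$ counts topologies, not classes.

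The proofs use linear forms that are non-negative on every tree and whose vanishing depends only on the topology. The main new step attaches to each tree $T$ a random form of this kind. It is always positive on $T$, and it is positive on another tree $T'$ with probability exponentially small in the TBR distance between them.

\medskip

Section \ref{sec:prelim} defines the mixtures and the notion of identifiability that we use. Section \ref{sec:models} describes the substitution models and the linear forms.

Section \ref{sec:id} contains the main results. Theorem \ref{thm:two} treats two topologies and Theorem \ref{thm:many} treats any number. Theorem \ref{thm:criterion} gives a combinatorial criterion for full identifiability, which is necessary and sufficient for K2P. Section \ref{sec:sharp} shows that neither the number two in Theorem \ref{thm:two} nor the order $\log r$ in Theorem \ref{thm:many} can be improved.

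\medskip

Our results concern stochastic parameters, binary trees, and classes with common base frequencies. They do not identify the continuous parameters. They cannot extend to CFN or K3P, where mixtures on two different single topologies can coincide \cite{MS,SV}. Finally, our constant $C$ is very large, so Theorem \ref{thm:many} is of asymptotic interest. Theorems \ref{thm:two} and \ref{thm:criterion} involve no such constant.

\section{Preliminaries}
\label{sec:prelim}

A \emph{tree} is an unrooted binary tree with leaf set $[n]=\{1,\dots,n\}$, where $n\ge4$. For $K\subseteq[n]$ we write $T|_K$ for the induced tree on $K$. For a set $\cT$ of trees we put $\cT|_K=\{T|_K:T\in\cT\}$.

Each model in Section \ref{sec:models} assigns to a tree $T$ a compact parameter space $S_T$, a dense subset $S_T^\circ$ of \emph{nondegenerate} parameters, and a polynomial map $\psi_T:S_T\to\mathbb R^{4^n}$ giving the distribution at the leaves. We call $\psi_T(\xi)$ a \emph{class} on $T$, and call it nondegenerate if $\xi\in S_T^\circ$. The linear span of the classes on $T$ is denoted $\Span(T)$.

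\begin{defn}
Let $\cT$ be a non-empty set of trees. A \emph{mixture on $\cT$} is a distribution
$$P=\sum_{T\in\cT}\int_{S_T}\psi_T(\xi)\,dm_T(\xi),$$
where the $m_T$ are non-negative Borel measures whose masses sum to 1, and $m_T(S_T^\circ)>0$ for every $T\in\cT$.
\end{defn}

This includes all finite mixtures of nondegenerate classes, as well as continuous rate distributions and invariable sites. Some nondegeneracy is unavoidable, since a class with an internal edge of length zero lies on three different trees.

\begin{defn}
A set $\cT$ is \emph{fully identifiable} for a model if no mixture on $\cT$ is also a mixture on a set $\cT'\ne\cT$.
\end{defn}

No bound is placed on the size of $\cT'$. Failures of full identifiability will come from the following observation.

\begin{lemma}\label{lem:absorb}
Suppose a nondegenerate class on $T$ is a linear combination of classes on the trees of a set $\cA$. Then some distribution is a mixture both on $\cA$ and on $\cA\cup\{T\}$, in each case with finitely many classes, all nondegenerate.
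\end{lemma}

\begin{proof}
Linear subspaces are closed, so the nondegenerate classes on a tree span all its classes. We may therefore write the given class as $P_0=\sum_{j\ge1}c_jP_j$, where the $P_j$ are nondegenerate classes on trees of $\cA$. Allowing $c_j=0$, we may assume that every tree of $\cA$ occurs. Now normalize both sides of
$$P_0+\sum_{j\ge1}(1+|c_j|)P_j=\sum_{j\ge1}(1+|c_j|+c_j)P_j$$
to have total mass 1.
\end{proof}

A TBR move deletes an edge of a tree and joins the two components by a new edge, subdividing edges and suppressing vertices as needed to keep the tree binary. The least number of moves from $T$ to $T'$ defines a metric $d(T,T')$. An \emph{agreement forest} for $T$ and $T'$ is a partition of $[n]$ such that $T|_K=T'|_K$ for each block $K$, and such that in each tree the blocks span vertex-disjoint subtrees.

\begin{thm}[Allen and Steel \cite{AS}]\label{thm:maf}
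The least number of blocks in an agreement forest for $T$ and $T'$ is $d(T,T')+1$.
\end{thm}

For inductive arguments we root every tree at the leaf $n$. The other vertices are called \emph{nodes}, and the neighbor of $n$ is the \emph{top node}. Each node has one edge above it. The \emph{uncle} of a node is the sibling of its parent, and its \emph{nephews} are the children of its sibling. Two distinct nodes are \emph{incomparable} if neither is an ancestor of the other.

\section{Tamura-Nei Phylogenetic Models}
\label{sec:models}

Fix positive base frequencies $\pi=(\pi_\nA,\pi_\nG,\pi_\nC,\pi_\nT)$. Let $u$ and $v$ be the indicator functions of the purines $\{\nA,\nG\}$ and the pyrimidines $\{\nC,\nT\}$, with means $\pi_R$ and $\pi_Y$. Define a function $\rho$ that vanishes on pyrimidines by
$$(\rho(\nA),\rho(\nG))=\pm\left(\sqrt{\pi_\nG/\pi_\nA},\,-\sqrt{\pi_\nA/\pi_\nG}\right),$$
with the sign chosen so that $s=\rho(\nA)+\rho(\nG)\ge0$. Define $\eta$ and $s'\ge0$ in the same way from $\nC,\nT$, with $\eta$ vanishing on purines. Then $\rho$ and $\eta$ have mean zero, and
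\begin{equation}\label{eq:squares}
\rho^2=u+s\rho,\qquad \eta^2=v+s'\eta .
\end{equation}
Moreover, $s=0$ exactly when $\pi_\nA=\pi_\nG$, and $s'=0$ exactly when $\pi_\nC=\pi_\nT$. With $\zeta=u-\pi_R$, the functions $1,\zeta,\rho,\eta$ form a $\pi$-orthogonal basis. Such a basis is used to study TN93 in \cite{CHT}.

\begin{defn}
A \emph{nondegenerate TN93 matrix} is a Markov matrix $M$ such that, for some $\lambda,\mu,\nu\in(0,1)$,
$$M\zeta=\lambda\zeta,\qquad M\rho=\mu\rho,\qquad M\eta=\nu\eta .$$
The \emph{TN93 model} on $T$ has root distribution $\pi$. The set $S_T^\circ$ consists of all assignments of such matrices to the edges of $T$, and $S_T$ is its closure.
\end{defn}

These matrices include $\exp(tQ)$ for $0<t<\infty$ and every Tamura-Nei rate matrix $Q$ with positive rates \cite{TN}. They are reversible, so the position of the root does not matter. Since $\pi$ is the marginal distribution at each leaf, equal mixtures have equal base frequencies, and nothing is lost by fixing $\pi$.

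The HKY model uses the rate matrices whose two transition rates are equal. The F81 model requires $\lambda=\mu=\nu$. For uniform $\pi$, the condition $\mu=\nu$ gives K2P and $\lambda=\mu=\nu$ gives JC. From now on a \emph{model} is any one of these five.

\smallskip

For disjoint $U,W,Z\subseteq[n]$, define a linear form in the distribution $P$ of the leaf states $X_1,\dots,X_n$ by
$$q_{U,W,Z}(P)=\mathbb E\Big[\prod_{i\in U}\rho(X_i)\prod_{i\in W}\eta(X_i)\prod_{i\in Z}\zeta(X_i)\Big].$$
These $4^n$ forms are coordinates on $\mathbb R^{4^n}$. We abbreviate $q_{U,W,\emptyset}$ to $q_{U,W}$.

\begin{defn}
A \emph{$(U,W)$-coloring} of $T$ makes each edge red, blue or blank, subject to these conditions.
\begin{enumerate}
\item Pendant edges at $U$ are red, those at $W$ are blue, and the others are blank.
\item No vertex meets both a red and a blue edge.
\item No internal vertex meets exactly one red edge or exactly one blue edge.
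\item Three red edges meet only if $s>0$, and three blue edges meet only if $s'>0$.
\end{enumerate}
Let $D(T)$ be the set of pairs $(U,W)$ for which such a coloring exists, and let $D(\cT)=\bigcup_{T\in\cT}D(T)$. A set $\cA$ of trees \emph{covers} $T$ if $D(T)\subseteq D(\cA)$.
\end{defn}

\begin{ex}\label{ex:quartet}
The pair $(\{a,b\},\{c,d\})$ lies in $D(T)$ exactly when the path from $a$ to $b$ is disjoint from the path from $c$ to $d$, that is, when $T$ displays the quartet $ab|cd$. On K2P mixtures the corresponding form is a multiple of the quartet invariant of \cite[Lemma 16]{APRS}.
\end{ex}

Linear invariants like those in part (a) below go back to Lake \cite{Lake}, Cavender \cite{Cav}, and Nguyen and Speed \cite{NS}; for TN93 see \cite{CHT}. Part (b) extends the quartet test of \cite{SV}.

\begin{lemma}\label{lem:positive}
Let $P$ be a class on $T$.
\begin{enumerate}
\item[(a)] If $(U,W)\notin D(T)$, then $q_{U,W,Z}(P)=0$ for all $Z$.
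\item[(b)] If $(U,W)\in D(T)$, then $q_{U,W}(P)\ge0$, with strict inequality when $P$ is nondegenerate.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi_i$ be $\rho$, $\eta$, $\zeta$ or $1$ according as $i$ lies in $U$, $W$, $Z$ or none of them. Let $M_w$ be the matrix on the edge above a node $w$. Put $f_i=M_i\phi_i$ at a leaf $i\ne n$, and $f_w=M_w(f_{w_1}f_{w_2})$ at a node with children $w_1,w_2$. By the Markov property,
$$q_{U,W,Z}(P)=\mathbb E_\pi[\phi_nf_t],$$
where $t$ is the top node.

Write $f_w=au+bv+c\rho+d\eta$. Associate $a$ and $b$ with blank, $c$ with red, and $d$ with blue. Call a color \emph{available} at $w$ if the edge above $w$ can be given that color, and the edges below $w$ colored, so that the coloring conditions hold at $w$ and its descendants. We claim that the coefficients of unavailable colors vanish. We also claim that when $Z=\emptyset$ all coefficients are non-negative, and that if in addition $P$ is nondegenerate, those of available colors are positive.

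By \eqref{eq:squares}, a product of two such expressions is
\begin{multline*}
(a_1a_2+c_1c_2)\,u+(b_1b_2+d_1d_2)\,v\\
+(a_1c_2+c_1a_2+sc_1c_2)\,\rho\\
+(b_1d_2+d_1b_2+s'd_1d_2)\,\eta .
\end{multline*}
Its terms correspond exactly to the color patterns allowed at an internal vertex. An edge matrix multiplies $\rho$ by $\mu$ and $\eta$ by $\nu$, and satisfies
\begin{align*}
Mu&=(\pi_R+\lambda\pi_Y)\,u+(1-\lambda)\pi_R\,v,\\
Mv&=(1-\lambda)\pi_Y\,u+(\pi_Y+\lambda\pi_R)\,v.
\end{align*}
All these factors are non-negative, and they are positive for nondegenerate $M$. Since $1=u+v$ and $\zeta$ is a combination of $u$ and $v$, the claims follow by induction from the leaves.

Finally, $\mathbb E_\pi[\phi_nf_t]$ equals $\pi_Ra+\pi_Yb$, $\pi_Rc$ or $\pi_Yd$ when $\phi_n$ is $1$, $\rho$ or $\eta$ respectively. When $\phi_n=\zeta$ it is a combination of $a$ and $b$. This proves both parts.
\end{proof}

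Since there is no cancellation between classes, integration gives the following.

\begin{cor}\label{cor:support}
If $P$ is a mixture on $\cT$, then
$$D(\cT)=\{(U,W):q_{U,W}(P)>0\}.$$
If $P$ is also a mixture on $\cT'$, then $D(\cT)=D(\cT')$.
\end{cor}

\section{Identifiability of Tree Parameters}
\label{sec:id}

The results of this section hold for the JC, K2P, F81, HKY and TN93 models, on any number $n\ge4$ of taxa.

\begin{thm}\label{thm:two}
If a distribution is a mixture on $\cT$ and on $\cT'$, where $|\cT|\le2$ and $|\cT'|\le2$, then $\cT=\cT'$.
\end{thm}

In the setting of \cite{APRS}, this says that 2-tree mixtures on different sets of trees never coincide, provided the mixing weights lie in $(0,1)$ and the branch lengths are positive and finite. For more topologies we prove the following.

\begin{thm}\label{thm:many}
There is an absolute constant $C$ such that the following hold for every set $\cT$ of $r$ trees.
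\begin{enumerate}
\item[(a)] If $d(T_1,T_2)>C\log_2r$ for all distinct $T_1,T_2\in\cT$, then $\cT$ is fully identifiable.
\item[(b)] In any case, if a mixture on $\cT$ is also a mixture on $\cT'$, then every tree of $\cT'$ is within distance $C\log_2r$ of a tree of $\cT$.
\end{enumerate}
One may take $C=2^{47}$.
\end{thm}

\begin{cor}\label{cor:random}
Draw $r\le2^{n/(4C)}$ trees independently and uniformly. With probability tending to 1 as $n\to\infty$, they are distinct and form a fully identifiable set. No set of more than $4^n$ trees is fully identifiable.
\end{cor}

Theorem \ref{thm:many} is deduced from a combinatorial criterion.

\begin{thm}\label{thm:criterion}
Suppose that no tree $T$, whether in $\cT$ or not, is covered by $\cT\setminus\{T\}$. Then $\cT$ is fully identifiable. For the K2P model the converse also holds.
\end{thm}

We first prove Theorems \ref{thm:two} and \ref{thm:criterion}. We then construct a random element of $D(T)$, and show that it rarely lies in $D(T')$ when $T'$ is far from $T$. Theorem \ref{thm:many} and its corollary are proved at the end of the section.

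\subsection{Mixtures on Two Topologies}

We use the same combinatorial reductions as \cite{APRS}.

\begin{thm}[Matsen, Mossel and Steel {\cite[Theorem 23]{MMS}}]\label{thm:six}
If $\cT\ne\cT'$ are sets of at most two trees, then $\cT|_K\ne\cT'|_K$ for some $K$ with $|K|\le6$.
\end{thm}

\begin{prop}[{\cite[Proposition 19]{APRS}}]\label{prop:matched}
Let $n\in\{5,6\}$, and let $\{T_1,T_2\}\ne\{T_3,T_4\}$ be pairs of trees, with repetition allowed, that induce the same multiset of quartet trees. Then $n=6$ and, up to renaming the taxa and the trees, the non-trivial splits are
\begin{align*}
T_1&=\{12|3456,\ 123|456,\ 1234|56\},\\
T_2&=\{13|2456,\ 123|456,\ 1235|46\},\\
T_3&=\{13|2456,\ 123|456,\ 1234|56\},\\
T_4&=\{12|3456,\ 123|456,\ 1235|46\}.
\end{align*}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:two}]
By Corollary \ref{cor:support}, $D(\cT)=D(\cT')$. Suppose that $\cT\ne\cT'$.

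If $U\cup W\subseteq K$, the red and blue edges of a $(U,W)$-coloring lie in the subtree spanned by $K$. Hence such a pair lies in $D(T)$ if and only if it lies in $D(T|_K)$. Thus $D(\cT|_K)=D(\cT'|_K)$, and by Theorem \ref{thm:six} we may assume $n\le6$.

By Example \ref{ex:quartet}, $\cT|_Q=\cT'|_Q$ for every set $Q$ of four taxa. In particular $n\ne4$. A multiset of size two is determined by its underlying set, so Proposition \ref{prop:matched} applies. We may therefore assume that $\cT=\{T_1,T_2\}$ and $\cT'=\{T_3,T_4\}$ are as listed there.

Let $U=\{2,4\}$ and $W=\{1,3,5,6\}$. In $T_3$ the paths from 1 to 3, from 2 to 4, and from 5 to 6 are vertex-disjoint, so $(U,W)\in D(\cT')$. But a red edge would meet a blue edge at the cherry $\{1,2\}$ of $T_1$ and at the cherry $\{4,6\}$ of $T_2$. Hence $(U,W)\notin D(\cT)$, a contradiction.
\end{proof}

\subsection{The Covering Criterion}

\begin{lemma}\label{lem:span}
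For the K2P model, if $\cA$ covers $T$, then $\Span(T)\subseteq\sum_{T'\in\cA}\Span(T')$.
\end{lemma}

\begin{proof}
Here $\pi$ is uniform, and we may take $\rho(\nA)=\eta(\nC)=1$. The permutation $(\nA\,\nC)(\nG\,\nT)$ of the bases exchanges $\rho$ and $\eta$, negates $\zeta$, and preserves every K2P matrix. So every class satisfies
\begin{equation}\label{eq:sym}
q_{W,U,Z}=(-1)^{|Z|}q_{U,W,Z}.
\end{equation}
For a set $D$ of pairs that is closed under exchanging $U$ and $W$, let $E(D)$ be the subspace defined by \eqref{eq:sym} and by $q_{U,W,Z}=0$ for $(U,W)\notin D$. Then $E(D\cup D')=E(D)+E(D')$, so it suffices to prove that $\Span(T)=E(D(T))$ for every tree. Lemma \ref{lem:positive}(a) gives $\Span(T)\subseteq E(D(T))$, and we compare dimensions.

Since $s=s'=0$, the non-blank edges of a coloring form vertex-disjoint paths whose ends are the elements of $K=U\cup W$. Such a system of paths exists exactly when $|K|$ is even. It is then unique, consisting of the edges with an odd number of elements of $K$ on each side. Its paths can be colored in $2^{|K|/2}$ ways, and there are $2^{n-|K|}$ choices of $Z$. The relations \eqref{eq:sym} leave half of these coordinates free, also when $K=\emptyset$. Thus
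\begin{align*}
\dim E(D(T))&=\sum_{j\text{ even}}\binom nj2^{\,n-1-j/2}\\
&=\tfrac14\big((2+\sqrt2)^n+(2-\sqrt2)^n\big).
\end{align*}
Hendy and Penny \cite{HP} proved that $\dim\Span(T)=H_n$, where $H_1=1$, $H_2=3$ and $H_n=4H_{n-1}-2H_{n-2}$; see \cite[Theorem 8]{APRS}. The expression above solves this recurrence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
Assume the condition, and let a mixture on $\cT$ also be a mixture on $\cT'$. By Corollary \ref{cor:support}, $\cT$ covers every tree of $\cT'$, so the condition forces $\cT'\subseteq\cT$. A tree $T\in\cT\setminus\cT'$ would be covered by $\cT'\subseteq\cT\setminus\{T\}$, which is excluded. Hence $\cT'=\cT$.

Conversely, consider K2P and suppose that $\cA=\cT\setminus\{T\}$ covers $T$. By Lemmas \ref{lem:span} and \ref{lem:absorb}, some distribution is a mixture on both $\cA$ and $\cA\cup\{T\}$. These sets are different, and one of them is $\cT$.
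\end{proof}

\subsection{Random Linear Tests}

Fix a tree $T$, rooted at $n$. We give each node $w$ a random \emph{phase} $z_w\in\mathbb Z/4\mathbb Z$, working downward. Each internal node independently makes one of two \emph{moves}, with probability $1/2$ each. If its phase is $z$, its two children receive
$$\begin{array}{llll}
(z,z)&\text{or}&(z+1,z+1),&\text{if $z$ is even},\\
(z,z+1)&\text{or}&(z+1,z),&\text{if $z$ is odd}.
\end{array}$$
In either case a given child receives $z$ under one move and $z+1$ under the other. Along any line of descent, the phase can thus be kept or raised by one at each step.

To start the process, place a line of three auxiliary nodes above the top node. The highest has phase 0. Each has two equally likely moves, passing $z$ or $z+1$ to its only child. Every node of $T$ then takes each of the four phases with positive probability.

Color the edge of $T$ above $w$ red if $z_w=1$, blue if $z_w=3$, and blank otherwise. Each internal vertex meets either three blank edges, or one blank edge and two edges that are both red or both blue. So this is a $(U,W)$-coloring for some $(U,W)\in D(T)$. We call this pair the \emph{random test} of $T$.

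\begin{prop}\label{prop:overlap}
For every tree $T'$, the random test of $T$ satisfies
$$\Pr\big[(U,W)\in D(T')\big]\le\exp\big(-2^{-41}\,d(T,T')\big).$$
\end{prop}

The proof is given in the next subsection, after three lemmas on the process. The first shows that the phases control every coloring of a shared subtree, however deep it is.

\begin{lemma}\label{lem:forced}
Suppose the rooted subtree of $T$ at a node $w$ is also the rooted subtree of $T'$ at some node. In every $(U,W)$-coloring of $T'$, the edge above this subtree is red if $z_w=1$, blue if $z_w=3$, not blue if $z_w=0$, and not red if $z_w=2$.
\end{lemma}

\begin{proof}
This is clear when $w$ is a leaf, and we use induction. If $z_w=1$, the children have phases 1 and 2. One child edge is red. The other is not red and meets a red edge, so it is blank. The edge above $w$ must then be red. If $z_w=0$, the children have phases $(0,0)$ or $(1,1)$. Neither child edge is blue, so the edge above $w$ is not blue. The other two cases follow by adding 2 to all phases and exchanging the colors.
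\end{proof}

\begin{lemma}\label{lem:possible}
Let $a,b,c$ be pairwise incomparable nodes of $T$.
\begin{enumerate}
\item[(a)] The event $(z_a,z_b)=(1,3)$ has positive probability unless $a$ and $b$ are siblings.
\item[(b)] The event $(z_a,z_b,z_c)=(1,3,1)$ has positive probability unless $b$ is the sibling of $a$ or $c$, or one of $a,c$ is the uncle of $b$ and the other is a nephew of $b$.
\end{enumerate}
Part (a) holds for any two incomparable nodes.
\end{lemma}

\begin{proof}
In each construction below, the phase is kept along a line of descent unless we say otherwise.

(a) Let $w$ be the lowest common ancestor of $a$ and $b$. If $b$ is not a child of $w$, take $z_w=1$, send 1 toward $a$ and 2 toward $b$, and raise the latter once. If $b$ is a child of $w$, then $a$ is not. Take $z_w=3$, send 3 to $b$ and 0 toward $a$, and raise the latter once.

(b) Let $w_0$ be the lowest common ancestor of all three nodes. One of them is alone on its side of $w_0$. If it is $b$, take $z_{w_0}=3$, and send 3 toward $b$ and 0 toward the lowest common ancestor of $a$ and $c$. Let that node pass 1 to both children.

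Otherwise we may assume by symmetry that $c$ is alone. Let $w$ be as in (a). If $b$ is not a child of $w$, the construction in (a) starts from $z_w=1$, and we get $z_w=z_c=1$ from $z_{w_0}=0$. If $b$ is a child of $w$, that construction starts from $z_w=3$. Applying (a) to $c$ and $w$ gives $(z_c,z_w)=(1,3)$, unless $c$ is the uncle of $b$.

In this last case $a$ is neither the sibling nor a nephew of $b$, so it lies at least two steps below the sibling of $b$. Take $z_{w_0}=1$ and $(z_c,z_w)=(1,2)$. Let $w$ pass 3 to both children, and raise the phase twice on the way to $a$.
\end{proof}

The third lemma says that such events can be brought about by a bounded number of nearby nodes. A \emph{rule} for a node selects one of its two moves as a function of its phase. The auxiliary nodes count as ancestors here.

\begin{lemma}\label{lem:steer}
Let $\mathcal E$ be an event of positive probability that prescribes the phases of at most three pairwise incomparable nodes, called its targets. There is a set $R$ of at most 17 nodes, each among the nine nearest proper ancestors of some target, and a rule for each of them, such that $\mathcal E$ occurs whenever all nodes of $R$ follow their rules.
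\end{lemma}

\begin{proof}
Fix an outcome $z^*$ in $\mathcal E$. A \emph{fork} is a node with two children, each of which is a target or an ancestor of one. There are at most two forks. For a target or fork $w$, let $L(w)$ be the set of nodes strictly between $w$ and the nearest fork above it. If there is no such fork, let $L(w)$ consist of all proper ancestors of $w$, including the three auxiliary nodes. These sets, at most five in number, are disjoint and contain no fork.

Working downward, we define a set $R(w)$ and rules that ensure $z_w=z_w^*$. If $|L(w)|\ge3$, let $R(w)$ be the three nodes directly above $w$. Each passes its own phase toward $w$ if that phase is $z_w^*$, and raises it by one otherwise. Three steps reach $z_w^*$ from any starting phase.

If $|L(w)|\le2$, there is a nearest fork $w'$ above $w$. Put
$$R(w)=L(w)\cup\{w'\}\cup R(w').$$
Each node of $L(w)\cup\{w'\}$ makes the same move as in $z^*$ if its phase is as in $z^*$, and an arbitrary fixed move otherwise. As $R(w')$ ensures $z_{w'}=z_{w'}^*$, this ensures $z_w=z_w^*$.

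No node receives two different rules. Let $R$ be the union of the $R(w)$ over the targets. It has at most $5\cdot3+2=17$ nodes. For a target $w$, the set $R(w)$ reaches at most $2+1+2+1+3=9$ levels above $w$.
\end{proof}

\subsection{From Local Conflicts to TBR Distance}

Let $T'\ne T$. We now find many local events, each of which excludes $(U,W)$ from $D(T')$. The use of common subtrees and chains follows Allen and Steel \cite{AS}. Jones, Kelk and Stougie \cite{JKS} extract many local conflicts from a reduced pair of trees in a similar spirit, in their work on parsimony distance.

Whenever two leaves are siblings in both rooted trees, delete them and regard their parent as a new common leaf. Repeat until this is impossible, and call the resulting trees $\bar T$ and $\bar T'$. In this subsection a \emph{leaf} is a leaf of these trees other than the root $n$. Each leaf stands for a rooted subtree shared by $T$ and $T'$, so Lemma \ref{lem:forced} applies to it. The nodes of $\bar T$ keep their phases.

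A \emph{chain} of $\bar T'$ is a maximal sequence of leaves, each having an internal node as its sibling, in which each leaf after the first is a nephew of the previous one. Every leaf lies either in a pair of sibling leaves of $\bar T'$ or in exactly one chain. Consider the following events.
\begin{enumerate}
\item For each pair of sibling leaves $a,b$ of $\bar T'$, taken in a fixed order, the event $(z_a,z_b)=(1,3)$.
\item For consecutive leaves $a,b,c$ of a chain, the event $(z_a,z_b,z_c)=(1,3,1)$.
\item For consecutive leaves $a,b,b',c$ of a chain such that $b$ and $b'$ have a common parent $w$ in $\bar T$, the event $(z_a,z_w,z_c)=(1,3,1)$.
\end{enumerate}
We call those of positive probability \emph{conflicts}. Let $k_i$ be the number of conflicts of type $i$, and let $k=k_1+k_2+k_3$.

\begin{lemma}\label{lem:kill}
If a conflict occurs, then $(U,W)\notin D(T')$.
\end{lemma}

\begin{proof}
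Suppose $T'$ has a $(U,W)$-coloring, and apply Lemma \ref{lem:forced}. In type 1, a red edge meets a blue edge. In types 2 and 3, the edges above $a$ and $c$ are red, so the parents of $a$ and $c$ in $\bar T'$ meet no blue edge. In type 2, the parent of $b$ then meets exactly one blue edge.

In type 3, the phases of $b$ and $b'$ are 3 and 0 in some order. Say the edge above $b$ is blue and the edge above $b'$ is not. The edge joining their parents in $\bar T'$ must be blue, and then the parent of $b'$ meets exactly one blue edge. Each case contradicts the definition of a coloring.
\end{proof}

\begin{lemma}\label{lem:count}
We have $d(T,T')\le90k$.
\end{lemma}

\begin{proof}
Sibling leaves of $\bar T'$ are not siblings in $\bar T$. By Lemma \ref{lem:possible}(a), $\bar T'$ therefore has exactly $k_1$ nodes with two leaf children, and hence $k_1-1$ internal nodes with no leaf child. The sibling of the last leaf of a chain is one of these nodes, so there are fewer than $2k_1$ chains.

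Call a leaf \emph{inner} if it lies in a chain and is neither first nor last in it. At most $6k_1$ leaves are not inner. An inner leaf $b$, with chain neighbors $a$ and $c$, is called
\begin{itemize}
\item \emph{paired} if $a$ or $c$ is its sibling in $\bar T$;
\item \emph{regular} if, in $\bar T$, one of $a,c$ is its uncle and the other is a nephew of it.
\end{itemize}
No leaf is both. By Lemma \ref{lem:possible}(b), every other inner leaf is the middle of a conflict of type 2. So the set $X$ of leaves that are neither paired nor regular satisfies
$$|X|\le6k_1+k_2.$$

Let $b_1,\dots,b_\ell$ be a maximal run of consecutive regular leaves in a chain, with outer neighbors $b_0$ and $b_{\ell+1}$. One node is the uncle of another exactly when the second is a nephew of the first, and no two nodes are uncles of each other. So after reversing the indices if necessary, $b_i$ is the uncle of $b_{i+1}$ in $\bar T$ for all $0\le i\le\ell$. In particular, the sibling of $b_0$ in $\bar T$ is internal, so $b_0$ is not paired. By maximality it is not regular, so $b_0\in X$. Hence there are at most $2|X|$ maximal regular runs.

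Each maximal run of paired leaves directly follows a leaf of $X$ or a maximal regular run. So there are at most $3|X|$ maximal paired runs. Let $b$ lie in such a run, and not be among its first two or last two leaves. Let $b'$ be its sibling in $\bar T$, and let $w$ be their parent. The two chain neighbors $a,c$ on either side of $b,b'$ lie in the same run. Their siblings in $\bar T$ are leaves, so neither is the sibling or the uncle of $w$. By Lemma \ref{lem:possible}(b), we obtain a conflict of type 3. Hence there are at most $2k_3+12|X|$ paired leaves.

Now form a partition whose blocks are the maximal regular runs, with every other leaf, and the root $n$, as a singleton. In both $\bar T$ and $\bar T'$, the parents of the leaves of a regular run form a path, in the order of the run, and have no other leaf children. So the blocks span disjoint subtrees in each tree, and each block induces the same unrooted tree in both.

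Replacing each leaf by the taxa it stands for gives an agreement forest for $T$ and $T'$. It has at most $1+15|X|+2k_3$ blocks. By Theorem \ref{thm:maf},
$$d(T,T')\le90k_1+15k_2+2k_3\le90k,$$
as claimed.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:overlap}]
We may assume $T'\ne T$. Apply Lemma \ref{lem:steer} to each of the $k$ conflicts. A node is a target of at most five conflicts, and is among the nine nearest proper ancestors of fewer than $2^{10}$ nodes. So each of the $k$ sets $R$ meets fewer than $17\cdot5\cdot2^{10}<2^{17}$ of them, itself included. Choosing greedily, we find at least $2^{-17}k$ conflicts whose sets are pairwise disjoint.

Generate the phases from the top down. Given all earlier moves, a node in one of the chosen sets follows its rule with probability $1/2$. The events that these nodes follow their rules are therefore independent. By Lemma \ref{lem:kill}, $(U,W)\in D(T')$ is possible only if each chosen set contains a node that does not follow its rule. This has probability at most
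$$(1-2^{-17})^{2^{-17}k}\le\exp(-2^{-34}k).$$
Lemma \ref{lem:count} completes the proof, since $90<2^7$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
Put $\kappa=2^{-41}$. If $\cA$ covers $T$, the random test of $T$ always lies in $D(\cA)$. Proposition \ref{prop:overlap} then gives
\begin{equation}\label{eq:cover}
\sum_{T'\in\cA}e^{-\kappa\,d(T,T')}\ge1 .
\end{equation}

In part (b), every $T\in\cT'$ is covered by $\cT$, by Corollary \ref{cor:support}. Some term of \eqref{eq:cover} is then at least $1/r$, so some tree of $\cT$ is within distance $\kappa^{-1}\ln r$ of $T$.

For part (a), suppose $\cT$ is not fully identifiable. By Theorem \ref{thm:criterion}, some tree $T$ is covered by $\cA=\cT\setminus\{T\}$. Every term of \eqref{eq:cover} is at most $e^{-\kappa}<1$, so $r\ge|\cA|\ge2$. Let $d_1\le d_2$ be the distances from $T$ to the two nearest trees of $\cA$. Then
$$re^{-\kappa d_1}\ge1,\qquad re^{-\kappa d_2}\ge1-e^{-\kappa}\ge2^{-42}.$$
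The distance between these two trees of $\cT$ is at most
$$d_1+d_2\le\kappa^{-1}(2\ln r+42\ln2)\le2^{47}\log_2r,$$
contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:random}]
A tree admits at most $(2n)^3$ TBR moves, including those that leave it unchanged. So at most $(2n)^{3n/4}$ trees lie within distance $n/4$ of it. There are $(2n-5)!!\ge(n-2)!$ trees in all. The probability that two of the $r$ trees are within distance $n/4$ is thus at most $r^2n^{-n/4}e^{O(n)}$, which tends to 0. Since $C\log_2r\le n/4$, Theorem \ref{thm:many}(a) gives the first claim.

Among more than $4^n$ subspaces $\Span(T)$ of $\mathbb R^{4^n}$, one is contained in the sum of the others. Lemma \ref{lem:absorb} gives the second claim.
\end{proof}

\section{Non-identifiable Mixtures}
\label{sec:sharp}

We now show that Theorems \ref{thm:two} and \ref{thm:many} are sharp. The examples use only F81 matrices $xI+(1-x)\Pi$, where every row of $\Pi$ is $\pi$. They therefore lie in each of the five models, for every $\pi$ that the model allows.

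A class is an affine function of each edge parameter $x$, and parameters multiply along paths. Setting $x=1$ contracts the edge, while $x=0$ makes its two sides independent. Decompositions into these extreme cases are used in \cite{MMS}.

Given rooted trees $B_1,\dots,B_5$ whose leaf sets partition $[n]$, write $[ij|h|lm]$ for the tree obtained by attaching them to the 5-leaf tree with cherries $\{i,j\}$ and $\{l,m\}$ and middle leaf $h$. Put
\begin{gather*}
F=[12|3|45],\\
G_0=[12|4|35],\qquad G_1=[12|5|34],\\
J_0=[13|2|45],\qquad J_1=[23|1|45].
\end{gather*}
Let $F(a,b;x)$ be the class with parameter $a$ on the edge that separates the first pair, $b$ on the edge that separates the last pair, and $x$ on the edge leading to $B_3$. Use the same notation for the other four trees, with all remaining parameters held fixed.

Contracting the edge of the last pair makes $F$ and $G_i$ equal. Cutting that edge in $F$ merges the edges with parameters $a$ and $x$. Hence, for $i=0,1$,
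\begin{equation}\label{eq:extreme}
\begin{aligned}
F(a,1;x)&=G_i(a,1;x),\\
F(a,0;x)&=J_i(1,0;ax).
\end{aligned}
\end{equation}
On five taxa, $F,G_0,J_0$ is the triple for which \cite[Theorem 22]{APRS} found a containment of JC varieties by computation. The classes in \eqref{eq:extreme} are degenerate, but they lead to a coincidence of nondegenerate mixtures.

\begin{prop}\label{prop:three}
For every $n\ge5$, there are two mixtures of three nondegenerate classes each that have the same distribution and different sets of topologies.
\end{prop}

\begin{proof}
Fix $x$ and all remaining parameters in $(0,1)$. Abbreviate $F(a,b)=F(a,b;x)$, $G(a,b)=G_0(a,b;x)$ and $J(a,b)=J_0(a,b;x/2)$. Then
\begin{align*}
F(\tfrac12,\tfrac12)&=\tfrac12G(\tfrac12,1)+\tfrac12J(1,0),\\
\tfrac12G(\tfrac12,1)+\tfrac12G(\tfrac12,\tfrac12)&=G(\tfrac12,\tfrac34),\\
\tfrac12J(1,0)+\tfrac12J(\tfrac12,\tfrac12)&=\tfrac45J(\tfrac78,\tfrac18)+\tfrac15J(\tfrac14,\tfrac34).
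\end{align*}
The first two lines use \eqref{eq:extreme} and affineness in $b$. For the third, $J(a,b)$ is a linear combination of $1,a,b,ab$ with vector coefficients, and the weighted averages of these monomials are $1,\frac34,\frac14,\frac18$ on both sides. Adding the three lines and halving gives
\begin{multline*}
\tfrac12F(\tfrac12,\tfrac12)+\tfrac14G(\tfrac12,\tfrac12)+\tfrac14J(\tfrac12,\tfrac12)\\
=\tfrac12G(\tfrac12,\tfrac34)+\tfrac25J(\tfrac78,\tfrac18)+\tfrac1{10}J(\tfrac14,\tfrac34).
\end{multline*}
The left side is a mixture on $\{F,G_0,J_0\}$, and the right side is a mixture on $\{G_0,J_0\}$.
\end{proof}

Thus genericity, which can be removed for two classes, cannot be removed from the 3-class theorem of \cite{LS}. Using many copies of the same configuration shows that both parts of Theorem \ref{thm:many} have the right order.

\begin{prop}\label{prop:log}
Let $m\ge2$ and $n\ge5m$. There are a set $\cT$ of $2^m$ trees, pairwise at distance more than $m/10$, and a tree $T^*$ at distance at least $m$ from each of them, such that some mixture on $\cT$ is also a mixture on $\cT\cup\{T^*\}$.
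\end{prop}

\begin{proof}
Take $m$ copies of the 5-leaf tree $[12|3|45]$, and subdivide the pendant edge of leaf 1 in each. Identify the $m$ new vertices with distinct leaves of a binary tree on $n-4m$ leaves. This gives a tree $T^*$ with $n$ leaves. For $\sigma,\tau\in\{0,1\}^m$, form $T_{\sigma,\tau}$ by changing the $j$th copy to $G_{\tau_j}$ if $\sigma_j=1$, and to $J_{\tau_j}$ if $\sigma_j=0$. The point of attachment stays on the pendant edge of leaf 1.

Suppose two of these trees, possibly including $T^*$, differ in $h$ copies. We claim that their distance is at least $h$. The blocks of an agreement forest with $d+1$ blocks are the leaf sets of the components left by deleting some $d$ edges of the first tree. The five leaves of a differing copy cannot lie in one block, so the subtree they span contains a deleted edge. These subtrees are edge-disjoint, so $d\ge h$. The claim follows from Theorem \ref{thm:maf}.

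In particular, $d(T^*,T_{\sigma,\tau})\ge m$. Also, $d(T_{\sigma,\tau},T_{\sigma',\tau'})$ is at least the Hamming distance from $\sigma$ to $\sigma'$, and at least that from $\tau$ to $\tau'$.

By the binary entropy bound, a Hamming ball of radius $m/10$ in $\{0,1\}^m$ has $V\le2^{0.47m}$ points. Choose $\tau(\sigma)$ for each $\sigma$ in turn. For every earlier $\sigma'$ within distance $m/10$ of $\sigma$, avoid the ball of that radius about $\tau(\sigma')$. At most $V^2<2^m$ values are excluded, so a choice always exists. The set $\cT=\{T_{\sigma,\tau(\sigma)}:\sigma\in\{0,1\}^m\}$ has the required distances.

Finally, take a nondegenerate F81 class on $T^*$. Let $b_j$ be the parameter on the edge separating leaves 4 and 5 of the $j$th copy from the rest. The class is affine in each $b_j$, so it is a convex combination of the classes with $(b_1,\dots,b_m)=\sigma\in\{0,1\}^m$. By \eqref{eq:extreme}, applied in each copy, the class indexed by $\sigma$ is a class on $T_{\sigma,\tau(\sigma)}$. Lemma \ref{lem:absorb} completes the proof.
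\end{proof}

We do not know the best constant in Theorem \ref{thm:many}, or whether the converse in Theorem \ref{thm:criterion} holds for any of the models other than K2P.

\end{document}
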